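# The Scalar Myriad Iteration Simulates Boolean Circuits: Parallel Lower Bounds for Fixed Point Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted myriad is commonly computed by the fixed point iteration of Kalluri and Arce, a scalar descent recursion whose limit depends on the initial value. This paper shows that the recursion can evaluate any Boolean circuit. Given a circuit, we construct polynomially many *equally weighted* samples, each with polynomially many bits, such that an initial value whose digits spell an input leads to the myriad exactly when the circuit accepts. The main tool is a realization theorem: a vanishing fraction of outliers can make the update mapping agree, to exponential accuracy, with prescribed affine mappings on separated intervals, subject to bounds on the step.

Two worst-case lower bounds follow. Predicting the limit from the sample median or mean is P-hard, even for equal weights. Computing the output of Kalluri and Arce's Algorithm I is P-hard under parallel Turing reductions, when the weights may have exponential range and the number of iterations is part of the input. Unless P = NC, neither task has a polylogarithmic-time algorithm using polynomially many processors, although global minimization by root finding does. In contrast, the iteration started at the selection myriad is always monotone, and its limit is computable in NC.

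## 1 Introduction

Signals corrupted by impulsive noise call for location estimators that tolerate outliers. The *weighted myriad*, the maximum likelihood estimate of location for Cauchy samples of known scales, is one such estimator. Its objective function can have many local minima, so the method used to compute it matters.

Kalluri and Arce [1] replaced polynomial root finding by a recursion $\theta_{j+1}=T(\theta_j)$, where $T$ is a weighted mean of the samples with weights depending on $\theta_j$. Their Algorithm I performs $L$ iterations from every sample and keeps the best result. Their Algorithm II iterates only from the best sample, called the *selection myriad*. Laus, Pierre and Steidl [2] completed the convergence analysis, for a common scale, by treating saddle points. They stressed the importance of the initial value, and considered both the sample median and the selection myriad.

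These convergence theorems do not identify the critical point that is reached. The closest earlier work on that question is by Arslan, Constable and Kent [3], who studied the same recursion as the EM algorithm for Student $t$ location. They showed that a domain of convergence can be disconnected, and can even consist of infinitely many intervals. This leaves open whether the outcome can be found much faster than by following the recursion.

Prediction is known to be hard for the simplex method [4], the $k$-means method [5] and online gradient descent [6]. Those constructions store information in a growing number of coordinates. The myriad recursion has one real state variable and a fixed cost function, and with equal weights the only freedom, up to scaling, is the placement of the samples. We know of no earlier hardness result for predicting it.

In this paper, we prove that the placement of the samples suffices to program the recursion. Table 1 lists the consequences. Here NC denotes computation in polylogarithmic time with polynomially many processors. A P-hard problem is not in NC unless every polynomial-time problem is [7].

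| Task | Weights | Complexity | Result |
|---|---|---|---|
| Global minimization by root finding | Arbitrary | NC | From [8] |
| Limit from the selection myriad | Arbitrary | NC | Corollary 2.1.1 |
| Limit from the median or mean | Equal | P-hard | Corollary 4.1.1 |
| Output of Algorithm I, $L$ in unary | Exponential range | P-hard (Turing reductions) | Theorem 4.2 |

Table 1: Parallel complexity of myriad computations on rational data.

Thus, unless P = NC, Algorithm I is harder to parallelize than the minimization problem it approximates. The lower bounds concern specially constructed data with growing window size and word length. They do not conflict with the good performance reported in [1] for short random windows.

Section 2 reviews the recursion and treats the selection myriad. Section 3 presents the realization theorem. The lower bounds are derived in Section 4, and Section 5 illustrates the encoding. The two longest proofs are in the appendices.

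## 2 The Weighted Myriad and Its Fixed Point Iteration

Consider samples $x_1,\dots,x_N$, weights $w_i>0$ and a linearity parameter $K>0$. The *scale* of $x_i$ is $S_i=K/\sqrt{w_i}$. A weighted myriad is a global minimizer of

$$Q(\theta)=\sum_{i=1}^N\log\big[S_i^2+(x_i-\theta)^2\big],\tag{1}$$

which differs from the objective function of [1] by a constant. We call $Q(\theta)-\min Q$ the *loss* of $\theta$. The $i$th term of (1) has derivative at most $1/S_i$ in absolute value.

With $h_i(\theta)=1/[S_i^2+(x_i-\theta)^2]$, define

$$H=\sum_i h_i,\qquad A=\sum_i h_i\,(x_i-\theta)=-\tfrac12Q',\qquad T(\theta)=\frac{\sum_i h_ix_i}{H}=\theta+\frac AH.\tag{2}$$

The *orbit* of $\theta_0$ is the sequence $\theta_j=T^j(\theta_0)$. For equal scales, every orbit converges to a critical point of $Q$ [2, Theorem 4.2]. Algorithm I returns a point of smallest objective value among $T^L(x_1),\dots,T^L(x_N)$.

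The quadratic comparison function of [1] controls the whole segment covered by a step.

**Lemma 2.1** *If $\xi\ne\theta$ lies on the closed segment from $\theta$ to $T(\theta)$, then $Q(\xi)<Q(\theta)$. Consequently, if $a<\theta_0<b$ and $Q(a),Q(b)\ge Q(\theta_0)$, the orbit of $\theta_0$ stays in $(a,b)$.*

**Proof:** Applying $\log u\le u-1$ to each term gives

$$Q(\xi)-Q(\theta)\le H(\theta)\big[(\xi-T(\theta))^2-(\theta-T(\theta))^2\big].$$

This proves the first statement. A step that reached or passed $a$ or $b$ would make the objective value there smaller than $Q(\theta_0)$. ∎

In general an orbit can jump over critical points. The initial value of Algorithm II prevents this.

**Theorem 2.1** *Let $\theta_0$ minimize $Q$ among the samples. If $Q'(\theta_0)\neq0$, its orbit converges monotonically to the first critical point in the downhill direction. Otherwise the orbit is constant.*

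**Proof:** By symmetry, assume $Q'(\theta_0)<0$, and let $\theta^*$ be the first critical point to the right. Differentiating (2) gives

$$T'(\theta)=\frac2H\sum_i h_i^2\,(x_i-\theta)(x_i-T(\theta)).\tag{3}$$

Let $\theta\in[\theta_0,\theta^*)$. By Lemma 2.1, $Q<Q(\theta_0)$ on $(\theta,T(\theta)]$, so this interval contains no sample. Every term in (3) is therefore nonnegative. Hence $T$ is nondecreasing on $[\theta_0,\theta^*]$, and $\theta<T(\theta)\le T(\theta^*)=\theta^*$. The orbit increases to a fixed point, which must be $\theta^*$. ∎

**Corollary 2.1.1** *For rational data and $p$ in unary, this limit can be computed within $2^{-p}$ in NC. A point of loss at most $2^{-p}$ can also be computed in NC.*

**Proof:** The coefficients of the polynomial $P=e^Q$ are computable in NC. Neff [8] proved that all complex roots of an integer polynomial can be approximated to polynomially many bits in NC. Apply this to $(\theta-\theta_0)P'(\theta)$, after clearing denominators. By the standard root separation bound, polynomially many bits identify its real roots and their order. This gives the limit. For the second claim, choose the approximate real root with the smallest value of $P$, and use $|Q'|\le\sum_i1/S_i$. ∎

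## 3 Realizing Prescribed Fixed Point Mappings

From now on, $C$ denotes an absolute constant that may change from line to line, and $n_0$ is a sufficiently large absolute integer.

### 3.1 Complex Formulation

Samples $y_1,\dots,y_M$ of scale $K$ make contributions $A_y$ and $H_y$ to (2) that satisfy

$$\sum_{j=1}^M\frac1{y_j-\theta-\mathrm iK}=A_y(\theta)+\mathrm iK\,H_y(\theta).\tag{4}$$

For small $K$, the denominator $H_y$ mainly reflects the density of samples near $\theta$. This suggests using distant clusters to pull the iterate to the right, and a thin layer of outliers to set the length of each step.

The outliers also exert a pull, they all have the same mass, and exponential accuracy must be reached with polynomially many of them. We compensate for their pull by solving a singular integral equation of Carleman type. We then place them at quantiles of an analytic density, so that (4) becomes an exponentially convergent trapezoidal rule [9].

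### 3.2 The Realization Theorem

A *program of size $n$* consists of centers $c_l\in[-n,-101]$, at mutual distances at least $1/4$, and real affine functions $f_l$ such that

$$\theta+\tfrac1{10}\le f_l(\theta)\le\tfrac32\qquad\text{for }|\theta-c_l|\le\tfrac15.\tag{5}$$

Its *cells* are the disjoint intervals $J_l=[c_l-\frac1{10},c_l+\frac1{10}]$.

**Theorem 3.1** *For every program of size $n\ge n_0$ there are positive integers $1/K,N_0,M\le n^C$, with $M\le N_0/n$ and $K\le 1/n$, and rational outliers $y_1,\dots,y_M\in[-n^C,n^C]$ with the following properties.*

*(a) Take $N_0$ copies of the list $(0,0,1,8)$ together with the outliers, all with scale $K$. Then $|T-f_l|\le2^{-n}$ on $J_l$, for every $l$.*

*(b) Every cell contains an outlier.*

*(c) For a rational program, with $n$ in unary, the data can be computed in NC.*

*The same statements hold, with possibly different outliers, if the $2N_0$ listed zeros are assigned scale $0$ in (2).*

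**Proof:** See Appendix A.

**Remark** The variant with scale $0$ is used only as a comparison mapping. All data sets in the lower bounds have finite positive weights.

## 4 Lower Bounds for Fixed Point Search

### 4.1 Encoding a Circuit

Let $\Gamma$ be a circuit with nodes $1,\dots,m$ in topological order. The first $k$ nodes are inputs, the others are two-input NAND gates, and node $m$ is the output. Evaluating such circuits is P-complete [7]. We store pending signals as digits of one number, a classical device used, for example, by Karloff and Ruzzo [10].

For $d\in\{0,1,2\}$, let $v_j(d)=\min(d,1)$ if $j$ is an input. If $j$ is a gate, let $v_j(0)=v_j(1)=1$ and $v_j(2)=0$. Put

$$o_j=j-m-102,\qquad a_j=\sum_{\text{wires }j\to i}4^{\,j-i}\in[0,\tfrac23].$$

The program has centers $c_{j,d}=o_j+\frac d4+\frac1{12}$ and functions

$$\begin{aligned}f_{j,d}(\theta)&=o_{j+1}+4(\theta-o_j)-d+v_j(d)\,a_j\qquad(j<m),\\ f_{m,d}(\theta)&=\theta-o_m-\tfrac d4+1-v_m(d).\end{aligned}\tag{6}$$

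For $j<m$, the function $f_{j,d}(\theta)-\theta$ has slope $3$ and is at least $3/4$ at the center, while $f_{j,d}<0$ within $1/5$ of the center. On the corresponding interval for $j=m$, we have $|f_{m,d}|\le1+\frac1{12}+\frac15$. Thus (5) holds. An input $b\in\{0,1\}^k$ is represented by

$$\theta(b)=o_1+\sum_{i=1}^kb_i4^{-i}.$$

**Lemma 4.1** *Suppose that a mapping $T$ is within $\varepsilon$ of (6) on every cell, and that $|\delta|+\varepsilon\le4^{-m}/60$. Then*

$$\big|T^m(\theta(b)+\delta)-(1-\Gamma(b))-4^{m-1}\delta\big|\le4^m\varepsilon.$$

**Proof:** For an input node $i$, put $d_i^{(j)}=b_i$. For a gate $i$, let $d_i^{(j)}$ count the wires into $i$ from nodes numbered below $j$ whose value is $1$. Define

$$\xi_j=o_j+\sum_{i=j}^md_i^{(j)}4^{\,j-i-1},$$

so that $\xi_1=\theta(b)$. With $d=d_j^{(j)}$, node $j$ has value $v_j(d)$. The terms with $i>j$ sum to at most $1/6$, so $|\xi_j-c_{j,d}|\le1/12$. Substitution gives $f_{j,d}(\xi_j)=\xi_{j+1}$ for $j<m$, and $f_{m,d}(\xi_m)=1-\Gamma(b)$.

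By induction, for $j\le m$, the point $T^{j-1}(\theta(b)+\delta)$ is within $(4^{j-1}-1)\varepsilon/3$ of $\xi_j+4^{j-1}\delta$. It is therefore within $1/60$ of $\xi_j$ and lies in the same cell, which permits the next step. The last step has slope $1$ and adds an error of at most $\varepsilon$. ∎

### 4.2 Equal Weights

**Theorem 4.1** *From a circuit $\Gamma$ with $m$ nodes, one can construct in NC a rational $K<1/2$ and $N=O(m^C)$ rational samples of weight one, with a unique myriad $\hat\theta$, such that for every input $b$:*

*(a) If $\Gamma(b)=1$, the orbit of $\theta(b)$ stays within $K/2$ of $0$ from step $m$ on, and converges to $\hat\theta$.*

*(b) If $\Gamma(b)=0$, it stays within $K/2$ of $1$ from step $m$ on, and its limit has loss at least $N$.*

**Proof:** Apply Theorem 3.1 to (6) with $n=4m+n_0$. Then $N=4N_0+M\le5N_0$. By the triangle inequality for $|y_j+\mathrm iK-\theta|$, moving $\theta$ by $t$ changes each outlier term of $Q$ by at most $2\log(1+|t|/K)$.

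First let $c\in\{0,1\}$ and $K/2\le|t|\le1/2$, and put $u=|t|/K$. On moving from $c$ to $c+t$, each listed sample at $c$ adds $\log(1+u^2)\ge\frac12\log(1+u)$ to $Q$. Each other listed sample changes $Q$ by at most $4|t|$. Concavity gives $\log(1+u)\ge2|t|\log(1+\frac1{2K})$. For large $n$, therefore,

$$\frac{Q(c+t)-Q(c)}{N_0}\ge\Big(\frac12-\frac2n\Big)\log(1+u)-12|t|\ge\frac13\log(1+u)>\frac18.\tag{7}$$

Next let $|\theta|\ge1/2$ and $u=|\theta|/K$. One of $|\theta-1|$ and $|\theta-8|$ is at least $7/2$, so

$$\frac{Q(\theta)-Q(0)}{N_0}\ge2\log(1+u^2)-\frac2n\log(1+u)+2\log K-C\ge\log\frac1K-C\ge5.\tag{8}$$

Finally, the second derivative of $\log(K^2+t^2)$ is at least $24/(25K^2)$ for $|t|\le K/2$, and at least $-1/(4K^2)$ everywhere. The $2N_0$ zeros thus make $Q$ strictly convex on $[-K/2,K/2]$. With (7) and (8), this shows that the myriad is unique and is the only critical point in that interval.

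By Lemma 4.1, the $m$th iterate is within $2^{-n/2}$ of $c=1-\Gamma(b)$. Since $|Q'|\le N/K\le n^C$, its objective value is less than $Q(c)+N_0/8$. Lemma 2.1 and (7) confine the rest of the orbit to $(c-K/2,c+K/2)$. Convergence to a critical point gives (a), and (8) gives (b). ∎

**Corollary 4.1.1** *For equally weighted rational samples, it is P-hard under NC many-one reductions to decide whether the orbit of the sample median has a limit below $1/2$. This holds even when the median equals the mean.*

**Proof:** Given $\Gamma$ and $b$, add to (6) a cell centered at $o_1-1$, with constant function $\theta(b)$. Apply Theorem 3.1 as before, and choose an outlier $y^*$ in the new cell.

Let $N_+$ and $N_-$ count the samples above and below $y^*$. Add $N_++1-N_-\ge2$ samples at $-4^n$. Then add one more sample, chosen to make the mean equal to $y^*$. This last sample exceeds $4^n$, so $y^*$ is also the median.

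On $[-2n,2n]$, the new samples change $T$ by at most $n^C4^{-n}$, and change $Q$ by a constant plus an error of that size. The first iterate of $y^*$ is thus within $2^{1-n}$ of $\theta(b)$. Lemma 4.1 and the barriers (7) again place the limit within $K/2$ of $1-\Gamma(b)$. ∎

There is also an unconditional bound. Consider arithmetic circuits with fan-in at most two, gates $+,-,\times,\div,\operatorname{sign}$, arbitrary real constants and the convention $x/0=0$. The counting argument below is standard; compare [11].

**Corollary 4.1.2** *For infinitely many $N$ there are $N$ equally weighted samples and a finite set of initial values for which any such circuit deciding, from $\theta_0$, whether the orbit converges to the myriad has depth $N^{\Omega(1)}$. The circuit may depend on the samples.*

**Proof:** Let $\Gamma$ compute the parity of $k$ bits, with $m=O(k)$. Along the ordered points $\theta(b)$, the answer changes at least $2^{k-1}$ times.

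A gate at depth $j$ computes a function that is rational of degree at most $2^j$ on each of at most $R_j$ intervals, counting single points as intervals. Merging two partitions and splitting at zeros gives $R_{j+1}\le2R_j(2^{j+1}+1)$. A circuit of depth $d$ therefore changes its answer at most $2^{O(d^2)}$ times. Hence $d=\Omega(\sqrt k)$, while $N=O(k^C)$. ∎

### 4.3 Algorithm I

Algorithm I follows all $N$ orbits, so hardness of one orbit is not enough: another sample might reach the myriad regardless of the circuit. Unequal weights let us shield the myriad from every sample but one.

**Theorem 4.2** *Given a circuit $\Gamma$ with $m$ nodes, an input $b$ and an integer $L\ge m$ in unary, one can construct in NC a list of weighted rational data sets of a common size $N>10^5$, for which Algorithm I with $L$ iterations behaves as follows.*

*(a) If $\Gamma(b)=1$, its output has loss at most $1$ on every data set.*

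*(b) If $\Gamma(b)=0$, its output has loss at least $N/10^4$ on at least one data set.*

*Hence distinguishing these two levels of loss is P-hard under NC Turing reductions. So is computing the output to a number of bits specified in unary.*

**Proof:** See Appendix B.

**Remarks** (i) By (3), $|T'|$ is at most exponential in the input length on the range of the samples. Thus $L$ iterations can be followed to $p$ bits in time polynomial in $L$, $p$ and the input length. The two levels of loss can therefore be distinguished in polynomial time, and this promise problem is P-complete.

(ii) The data sets depend on $L$. No claim is made about their behavior as $L\to\infty$.

## 5 An Example

Let $\Gamma$ be a single NAND gate, so that $m=3$, $a_1=1/16$ and $a_2=1/4$. Table 2 lists the exact orbits of the program (6), which the myriad recursion of Theorem 3.1 follows to within $4^3\cdot2^{-n}$.

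| $b$ | $\theta_0$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|---|
| 00 | −104 | −103 | −102 | 0 |
| 01 | −103.9375 | −102.75 | −101.75 | 0 |
| 10 | −103.75 | −102.9375 | −101.75 | 0 |
| 11 | −103.6875 | −102.6875 | −101.5 | 1 |

Table 2: Evaluation of a NAND gate.

The middle two orbits change order at the first step and merge at the second. By (3), a reversal of order requires $T$ to step over samples. Theorem 2.1 rests on the fact that the orbit of the selection myriad never does so.

## 6 Conclusion

A vanishing fraction of equally weighted outliers is enough to make the scalar myriad recursion evaluate a Boolean circuit. Unless P = NC, its convergence theory cannot be supplemented by a general NC rule for the limit, and Algorithm I has no NC implementation. The selection myriad avoids the first obstruction on every data set, which gives a new reason for the initialization in Algorithm II. The polynomial exponents in the construction have not been optimized, and we have not determined whether Algorithm I remains P-hard for equal weights.

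## A Proof of Theorem 3.1

Let $s\in\{0,K\}$ be the scale of the zeros. The constants in Steps 1–3 do not depend on $K$, which is fixed at the end of Step 3. One copy of $(0,0,1,8)$ contributes the following amounts to $\sum h_i$ and $\sum h_ix_i$:

$$H_0=\frac2{s^2+\theta^2}+\frac1{K^2+(1-\theta)^2}+\frac1{K^2+(8-\theta)^2},\qquad U_0=\frac1{K^2+(1-\theta)^2}+\frac8{K^2+(8-\theta)^2}.$$

For $\theta\le-100$ and $K\le1$, we have $H_0\le4/\theta^2$ and $U_0\ge7/\theta^2$. Define

$$D_l=f_l-\theta,\qquad\gamma_l=\frac1{D_l},\qquad\beta_l=\frac{(1+\theta^2)(U_0-f_lH_0)}{D_l}.$$

Since $D_l$ is real affine, (5) gives $\operatorname{Re}D_l\ge1/10$ on the complex disc $|\theta-c_l|\le1/5$. Thus $\beta_l$ and $\gamma_l$ are holomorphic and bounded by $Cn$ there. On the real diameter, $\beta_l\ge\eta:=1/(2n)$.

**Step 1: Joining the cells.** Put $r=10n$ and $u_l=8(\theta-c_l)$. Given holomorphic functions $F_l$ on these discs, real on the diameters and bounded by $Cn$, let $F_l^{[r]}$ be their Taylor polynomials of degree $r$ at $c_l$. Set

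$$W[F_l]=\sum_l\frac{F_l^{[r]}}{1+u_l^{2r}}.$$

The coefficient of $u_l^k$ in $F_l^{[r]}$ is at most $Cn(5/8)^k$ in modulus. For real $|u_l|\le6/5$, the Taylor error is therefore at most $Cn(3/4)^r$. For real $|u_l|\ge6/5$, the $l$th summand is at most $Cn(5/6)^r$ in modulus.

On $J_l$ we have $|u_l|\le4/5$, and $|u_{l'}|\ge6/5$ for $l'\ne l$. There are at most $4n$ cells. Hence $W$ is within $4^{-n}$ of $F_l$ on $J_l$. If every $F_l$ is nonnegative on its diameter, then also $W\ge-4^{-n}$ on $\mathbb R$. Define

$$\beta=\eta+W[\beta_l-\eta],\qquad\gamma=W[\gamma_l],\qquad\chi=\frac2{1+\theta^{2r}}.$$

Then $\beta\ge\eta-4^{-n}$ on $\mathbb R$, and

$$|\beta-\beta_l|,\ \ |\gamma-\gamma_l|,\ \ \chi\ \le\ 4^{-n}\quad\text{on }J_l.\tag{9}$$

Substitute $\theta=\tan(\phi/2)$, and let $\langle F\rangle$ denote the mean over a period in $\phi$. The identity $\chi(\theta)+\chi(1/\theta)=2$ gives $\langle\chi\rangle=1$.

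For $0\le k\le r+1$, the function $u^k/(1+u^{2r})$ is bounded by $2$ when $|u|\le1/2$ or $|u|\ge2$. The same bound holds within an angle $\pi/(4r)$ of the real axis, where $\operatorname{Re}u^{2r}\ge0$. Consequently $\beta,\gamma,\theta\gamma,\chi$ are bounded by $n^C$ whenever $|\theta|\ge2n$ or $|\operatorname{Im}\theta|\le1/(100r)$. Since

$$\tanh(\operatorname{Im}\phi)=\frac{2\operatorname{Im}\theta}{1+|\theta|^2},\tag{10}$$

all four are holomorphic and bounded by $n^C$ for $|\operatorname{Im}\phi|\le2\sigma$, where $\sigma=n^{-4}$. By Cauchy's estimates, they have norm at most $n^C$ in the submultiplicative Fourier norm

$$\|F\|_\sigma=\sum_{k\in\mathbb Z}|\hat F(k)|\,e^{\sigma|k|}.$$

Fix a positive integer power $\mu$ of $n$ that bounds these norms for all $K\le1$.

**Step 2: The integral equation.** Let $\tilde B$ denote the conjugate function of $B$, with Fourier coefficients $-\mathrm i\operatorname{sign}(k)\hat B(k)$. Let $\Pi F=F-\langle F\rangle\chi$. Consider

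$$B=\mu\chi+\Pi\big(\beta-K\gamma\,(\mu\theta+\tilde B)\big).\tag{11}$$

The operator $B\mapsto K\Pi(\gamma\tilde B)$ has norm at most $Kn^C$, which is below $1/2$ for small $K$. Thus (11) has a real solution with $\|B\|_\sigma\le n^C$. Since $\Pi F$ has mean zero, $\langle B\rangle=\mu$. For real $\phi$ and small $K$,

$$B=\beta+(\mu-\langle\beta\rangle)\chi+O(Kn^C)\ge\tfrac34\eta.$$

By (9),

$$B=\beta_l-K\gamma_l(\mu\theta+\tilde B)+O(n^C4^{-n})\quad\text{on }J_l.\tag{12}$$

**Step 3: A positive density.** Put $\zeta(z)=(1+\mathrm iz)/(1-\mathrm iz)$, so that $\zeta(\tan\frac\phi2)=e^{\mathrm i\phi}$. With $B_+(\zeta)=\sum_{k\ge1}\hat B(k)\zeta^k$, define

$$g(z)=-\frac\mu{z+\mathrm i}+\frac{2\mathrm i}{1+z^2}B_+(\zeta(z)).$$

The singularity at $z=\mathrm i$ is removable because $B_+(0)=0$. Hence $g$ is holomorphic where $|\zeta|<e^\sigma$, and $g(z)=-\mu/z+O(z^{-2})$ at infinity. For real $\theta$,

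$$(1+\theta^2)\,g(\theta)=-(\mu\theta+\tilde B)+\mathrm iB.\tag{13}$$

Let $G(z)=g(z-\mathrm iK)$. For $|\zeta(z)|\le2$, we have

$$\zeta_K:=\zeta(z-\mathrm iK)=\frac{\zeta+K(1+\zeta)/2}{1-K(1+\zeta)/2}=\zeta+O(K).$$

For small $K$, the function $G$ is therefore holomorphic on the closed upper half-plane, including infinity, where it vanishes. Cauchy's formula, applied to $G$ and to its reflection, gives

$$G(z)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}G(x)}{x-z}\,dx=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\rho(\phi)\,d\phi}{\tan(\phi/2)-z}\qquad(\operatorname{Im}z>0),\tag{14}$$

where $\rho=(1+x^2)\operatorname{Im}G(x)$ at $x=\tan(\phi/2)$. Letting $z\to\mathrm i\infty$ shows that $\langle\rho\rangle=\mu$. Explicitly,

$$\rho(\phi)=\frac{\mu(1-K)}{1-(2K-K^2)\cos^2\frac\phi2}+E(\phi)+\overline{E(\bar\phi)},\qquad E(\phi)=\frac{B_+(\zeta_K)}{1-\mathrm iK\sin\phi-K^2\cos^2\frac\phi2}.$$

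Both $B_+$ and its derivative are bounded by $n^C$ for $|\zeta|\le e^{3\sigma/4}$. It follows that $\rho$ is holomorphic for $|\operatorname{Im}\phi|\le\sigma/2$, with $\rho=B+O(Kn^C)$ there.

Every smallness condition on $K$ so far has the form $K\le n^{-C}$. Fix $K$ as a negative integer power of $n$ that satisfies them all, makes $\rho\ge\eta/2$ on the real axis, and gives $K\mu\le1/n$.

**Step 4: Equal masses.** Define $\Phi(\phi)=\mu^{-1}\int_{-\pi}^\phi\rho$, so that $\Phi(\phi+2\pi)=\Phi(\phi)+2\pi$. By Cauchy's estimates, there is $\sigma_1\ge n^{-C}$ such that $\operatorname{Re}\Phi'\ge\eta/(4\mu)$ for $|\operatorname{Im}\phi|\le\sigma_1$. By (10), we may also require that $x=\tan(\phi/2)$ satisfies $|x|\ge2n$ or $|\operatorname{Im}x|\le K/2$ on this strip.

The strip is convex, so $\Phi$ is injective on it. Its boundary lines are mapped into $|\operatorname{Im}t|\ge\sigma_2:=\eta\sigma_1/(4\mu)$, and $\Phi(\phi)-\phi$ is bounded. Hence $\Phi$ has a holomorphic inverse on $|\operatorname{Im}t|<\sigma_2$. For $\theta$ in any cell, the function

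$$t\longmapsto\frac1{\tan(\Phi^{-1}(t)/2)-\theta-\mathrm iK}$$

is $2\pi$-periodic, holomorphic and bounded by $2/K$ there. By (14), its mean is $G(\theta+\mathrm iK)/\mu=g(\theta)/\mu$.

Averaging over $M$ equally spaced points retains only the Fourier coefficients whose indices are multiples of $M$. The average thus differs from the mean by at most $(4/K)/(e^{\sigma_2M}-1)$. Let $M$ be a sufficiently large fixed power of $n$, and put

$$y_j=\tan\Big(\tfrac12\Phi^{-1}\big(2\pi(j-\tfrac12)/M\big)\Big),\qquad N_0=\frac M{K\mu}.$$

Then $N_0$ is an integer and $M\le N_0/n$. By (4), on all cells,

$$A_y/N_0=K\operatorname{Re}g+O(4^{-n}),\qquad H_y/N_0=\operatorname{Im}g+O(4^{-n}).$$

For the full data set, (13) and (12) now give, on $J_l$,

$$\frac{A-D_lH}{N_0}=\frac{D_l}{1+\theta^2}\Big[\beta_l-K\gamma_l(\mu\theta+\tilde B)-B\Big]+O(n4^{-n})=O(n^C4^{-n}).$$

Since $H/N_0\ge H_0\ge n^{-C}$ and $T-f_l=(A-D_lH)/H$, we obtain $|T-f_l|\le n^C4^{-n}$.

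On the real axis, $n^{-C}\le\Phi'\le n^C$. The nodes therefore stay at distance at least $n^{-C}$ from $\phi=\pm\pi$, so $|y_j|\le n^C$. For $M$ large enough, they also meet the middle half of each cell. Replacing each $y_j$ by a dyadic rational within $4^{-n}$ changes $T$ on the cells by at most $n^C4^{-n}$. This proves (a) and (b).

**Step 5: Parallel construction.** Rational arithmetic, iterated sums and products, and linear systems are in NC [7]. So is the evaluation of sines and cosines to polynomially many bits, by Taylor series.

The Taylor coefficients in Step 1 solve triangular rational systems. The Fourier coefficients of $\beta,\gamma,\theta\gamma,\chi$ are obtained to polynomially many bits by the trapezoidal rule with polynomially many nodes, using the strip bounds of Step 1.

Truncate (11) to the modes $|k|\le d$. In the norm $\|\cdot\|_{\sigma/2}$, the matrix of the resulting system is within $1/2$ of the identity, and its solution is within $2e^{-\sigma d/2}\|B\|_\sigma$ of $B$. A polynomial $d$ therefore suffices to evaluate $\rho$ on the real axis. Another application of the trapezoidal rule gives the Fourier series of $\rho$, and hence $\Phi$.

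Finally, $\Phi'\ge n^{-C}$ and $|\Phi''|\le n^C$. Each node can thus be located on a grid of polynomial size and refined by $O(\log n)$ Newton steps. All nodes are treated in parallel, which proves (c). ∎

## B Proof of Theorem 4.2

**Step 1: The data sets.** Put $n=6(L+n_0)^2$ and $\omega=2^{-n/6}$. Then $n^{CL}\omega\le1$ for each of the finitely many constants $C$ used below. Apply Theorem 3.1 to (6), with scale $0$ for the zeros, and let $\nu=\lfloor N_0/10^4\rfloor$.

There is one data set for each $\tau\in\{10\kappa\omega^3:\kappa=1,\dots,M+3\}$. In it, the $2N_0$ zeros are replaced by the following *cluster*:

- The *core* has, at each of the two points $\tau\pm\omega^4$, $100\nu$ samples of scale $2\omega^4$ and $\nu$ samples of scale $\omega^4/1000$.
- The *shield* has $2N_0-202\nu-1$ samples of scale $\omega^3$ at $\tau-\omega^3$.
- One *counterweight* of scale $\omega^3$ is placed so that the $2N_0$ positions sum to zero. It lies in $[-n^C\omega^3,-\omega^3]$.

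We also add a *probe* of scale $2^n$ at $\theta(b)+4^{1-m}\tau$. All weights $K^2/S_i^2$ are positive rationals, $N=4N_0+M+1\le5N_0$, and the construction is in NC. Write $T_\tau$ for the update mapping.

**Step 2: The objective function.** In the coordinate $t=(\theta-\tau)/\omega^4$, the core contributes a constant plus $\nu\psi(t)$ to $Q$, where

$$\psi(t)=100\log(t^4+6t^2+25)+\log\big(10^{-6}+(t-1)^2\big)+\log\big(10^{-6}+(t+1)^2\big).$$

This function is even, and direct evaluation gives

$$\psi(0)<322,\qquad\psi(1)<335,\qquad\psi(0.9)>338,\qquad\psi(2)>419.\tag{15}$$

For $|t|\ge0.9$, bounding the three terms separately gives $\psi(t)\ge100\log30.5161+\log10^{-6}+\log3.61>329$. For $|t|\le0.9$,

$$\psi(t)-\psi(0)\ge100\log(1+0.24t^2)+2\log(1-t^2)\ge20t^2-11t^2\ge0.$$

For $|t|\ge2$, we also have $\psi(t)-\psi(0)\ge100\log|t|$.

Every sample outside the core has scale at least $\omega^3$. Hence

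$$\big|Q(\theta)-Q(\tau)-\nu(\psi(t)-\psi(0))\big|\le N\omega^{1/2}\qquad\text{for }|t|\le\omega^{-1/2}.\tag{16}$$

Each such sample also has $|x_i-\tau|/S_i\le n^C$, so its term in $Q$ is never more than $C\log n$ below its value at $\tau$. For $|t|\ge\omega^{-1/2}$, it follows that $Q(\theta)-Q(\tau)\ge5\nu n-CN\log n\ge6\nu$. Altogether,

$$\min Q\ge Q(\tau)-N\omega^{1/2},\qquad Q(\theta)-Q(\tau)\ge6\nu\ge N/10^4\quad\text{for }|t|\ge0.9.\tag{17}$$

**Step 3: A comparison independent of $\tau$.** The mapping supplied by Theorem 3.1 is

$$T_*(\theta)=\frac{\theta^2U(\theta)}{2N_0+\theta^2V(\theta)},$$

where $U=\sum h_ix_i$ and $V=\sum h_i$ run over the samples of scale $K$. Choose $X\le n^C$ so that $[-X,X]$ contains all cells and all samples. Both $T_*$ and $T_\tau$ preserve this interval. On it, $|T_*'|\le n^C$ and $|T_*(\theta)|\le n^C\theta^2$.

The positions and scales in the cluster are bounded by some $R\le n^C\omega^3$. For $|\theta|\ge\omega^2/2$, its samples satisfy $\theta^2h_i=1+2x_i/\theta+O(R^2/\theta^2)$. Because the positions sum to zero,

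$$\theta^2\sum_{\rm cluster}h_i=2N_0\big(1+O(R^2/\theta^2)\big),\qquad\theta^2\sum_{\rm cluster}h_ix_i=O(N_0R^2/|\theta|).$$

The probe has $h_i\le4^{-n}=\omega^{12}$. Therefore

$$|T_\tau(\theta)-T_*(\theta)|\le n^C\omega^6/|\theta|\qquad\text{for }\omega^2/2\le|\theta|\le X.\tag{18}$$

In particular, $T_\tau$ is within $n^C\omega^6$ of the program on the cells. By Lemma 4.1, the $m$th iterate of the probe is

$$1-\Gamma(b)+\tau+O(4^mn^C\omega^6).\tag{19}$$

If $\Gamma(b)=1$, this point has $|t|\le\omega$, and so has loss at most $1$ by (16) and (17). Further iterations cannot increase the loss. This proves (a).

**Step 4: An invariant set.** We claim that $T_\tau$ maps

$$Z_\tau=\{\theta:|\theta|\le2\omega^2,\ |\theta-\tau|\ge\omega^3/2\}$$

into itself. Let $\theta\in Z_\tau$ and $d=|\theta-\tau|$, and consider $\sum_ih_i\,(x_i-\tau+\omega^3/2)$.

Each core sample contributes at most $\omega^3/d^2$. Each shield sample has $h_i\ge1/(13d^2)$ and contributes at most $-\omega^3/(26d^2)$. The shield has more than $26$ times as many samples as the core, so their total is negative.

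The counterweight has $h_i\ge1/(10\omega^4)$ and contributes at most $-1/(10\omega)$. The samples outside the cluster contribute at most $n^C$. The whole sum is thus negative, which means $T_\tau(\theta)<\tau-\omega^3/2$.

Since $H\ge1/(10\omega^4)$, we also have $|T_\tau(\theta)|\le R+n^C\omega^4\le2\omega^2$. The claim follows.

**Step 5: Choosing $\tau$.** Suppose that $\Gamma(b)=0$. Follow the $T_*$-orbits of $y_1,\dots,y_M,1,8$ for $L$ steps. For each orbit, record its first point in $(-\omega^2,\omega^2)$, if there is one. A recorded point is within $3\omega^3$ of at most one candidate $\tau$. There are at most $M+2$ such points and $M+3$ candidates, so some $\tau$ is farther than $3\omega^3$ from all of them. Fix this $\tau$; the reduction does not need to find it.

We show that every $L$th iterate in Algorithm I has $|t|\ge0.9$.

*Case I (outliers and samples at $1$ or $8$).* By (18) and the bound on $T_*'$, induction keeps the $T_\tau$-orbit within $n^{CL}\omega^4\le\omega^3$ of the $T_*$-orbit. This holds up to the recorded point, or up to step $L$ if there is none. In the first situation the orbit enters $Z_\tau$ and stays there. In the second, its $L$th point has modulus at least $\omega^2/2$.

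*Case II (shield and counterweight).* These samples lie in $Z_\tau$, and so do their orbits.

*Case III (core).* By (15), (16) and Lemma 2.1, these orbits stay in $0.9<|t|<2$.

*Case IV (probe).* On moving from $1$ to $1\pm K/2$, each of the $N_0$ listed samples at $1$ adds $\log(5/4)$ to $Q$. The terms from the cluster and from the samples at $8$ change by $O(K)$ each. The remaining $M+1$ terms change by at most $1/2$ each. Thus $Q(1\pm K/2)\ge Q(1)+N_0/8$. By (19), the probe is within $n^C\omega^3$ of $1$ at step $m$, and $|Q'|\le n^C$ there. Lemma 2.1 keeps it within $K/2$ of $1$.

By (17), the output has loss at least $N/10^4$, which proves (b).

Thus $\Gamma(b)=1$ exactly when a procedure distinguishing the two levels of loss reports the lower level on every data set. This is so whatever it reports for intermediate losses. Finally, polynomially many bits of the output determine its loss within $1$ in NC, by Corollary 2.1.1 and the bound $|Q'|\le\sum_i1/S_i$. ∎
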